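\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,bbm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F_q}
\newcommand{\1}{\mathbbm 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\defeq}{\triangleq}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\kl}[2]{\operatorname{D}(#1\,\|\,#2)}
\DeclareMathOperator{\MMSE}{MMSE}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Overlap Rate Functions of All Orders Do Not Determine\\ the All-or-Nothing Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
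\maketitle

\begin{abstract}
Niles-Weed and Zadik proved that a Gaussian additive model has an all-or-nothing transition whenever the overlap of two samples from the prior has a large enough large deviation rate. We show that no condition of this kind is both necessary and sufficient, even if it uses the joint overlaps of arbitrarily many samples, and even for priors that are uniform on one orbit of a permutation group. For tensor PCA of each order, we construct two such sequences of sparse priors with the same support size. For \emph{every} fixed $m$, the Gram matrices of $m$ samples obey the same large deviation principle under both. The first sequence has an all-or-nothing transition and the second does not. On a short interval of signal-to-noise ratios, the minimum mean squared error tends to $1$ for the first and stays below any prescribed positive constant for the second. As an application, we obtain two transitive Gaussian fields whose partition functions have the same integer moments on the exponential scale, jointly at all temperatures, and whose ground state energies differ at leading order.
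\end{abstract}

\section{Introduction}
Information-theoretic thresholds in high-dimensional inference are most often located by computing moments of a likelihood ratio. Consider the Gaussian additive model
\begin{equation}\label{eq:model}
\mathbf Y=\sqrt\lambda\,\mathbf X+\mathbf Z\,,
\end{equation}
where $\mathbf X$ is uniform on $M$ unit vectors and $\mathbf Z$ is standard Gaussian. Here the $m$th moment depends on the prior only through the \emph{overlaps} $\langle \mathbf X^i,\mathbf X^j\rangle$ of $m$ independent samples, or replicas. On the exponential scale it depends only on their large deviations.

Niles-Weed and Zadik~\cite{NWZ20} used two replicas to explain the \emph{all-or-nothing phenomenon}~\cite{RXZ19}, in which the minimum mean squared error (MMSE) falls from $1$ to $0$ at a single signal-to-noise ratio (SNR). They showed that this happens at $\lambda=2\log M$ provided that
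\begin{equation}\label{eq:nwz}
\mathbb P[\langle \mathbf X^1,\mathbf X^2\rangle\ge t]\le M^{-\frac{2t}{1+t}+o(1)}\qquad\text{for all }t\in[0,1]\,,
\end{equation}
and they verified~\eqref{eq:nwz} for sparse tensor PCA. They also gave an exact characterization of the phenomenon. That characterization involves a Kullback-Leibler divergence, which is as hard to compute as the MMSE itself.

It is natural to try to improve~\eqref{eq:nwz} until it becomes exact. One could change the curve $2t/(1+t)$, or use three or more replicas. One could even use all numbers of replicas at once, as the replica method of statistical physics does. For arbitrary priors this fails for a superficial reason. A mixture of two priors with weights $1/\log M$ and $1-1/\log M$ keeps its large deviation rates when the weights are exchanged, while its MMSE follows the heavier component. The usual remedy is to condition on a typical signal. The real question therefore concerns \emph{transitive} priors, for which all signals are equivalent and there is nothing to remove. The Bernoulli and Bernoulli-Rademacher priors of~\cite{NWZ20} are of this kind.

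\subsection{Contribution}
We show that no such improvement is exact for transitive priors.
\begin{itemize}
\item For every $d\ge1$ we construct two sequences of sparse transitive priors for $d$-tensor PCA that have the same overlap rate functions of all orders. Only one of them has the all-or-nothing property. Just below its critical SNR nothing can be estimated under the first prior, while the error under the second is below any positive constant fixed in advance (Theorem~\ref{thm:main}).
\item The source of the example is a perturbation of a random linear code. It changes the mutual information at leading order and leaves every exponential moment of the overlaps unchanged at leading order (Theorem~\ref{thm:block}). The main difficulty is that one perturbation of fixed size must be invisible to every number of replicas.
\item We deduce that, for transitive Gaussian fields, the exponential growth rates of the integer moments of the partition function determine neither the ground state energy nor the low-temperature free energy (Theorem~\ref{thm:replica}).
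\end{itemize}
Our priors are built for the purpose, and the interval of SNRs on which we separate them has a very small constant relative width. Routine proofs and auxiliary lemmas are collected in the appendices.

\subsection{Comparison with previous work}

\paragraph{\cite{NWZ20}, \cite{CPSB21} and \cite{MNSSZ23}}
These papers give sufficient conditions for the all-or-nothing phenomenon in terms of two replicas. Corinzia et al.~\cite{CPSB21} make~\eqref{eq:nwz} quantitative, and Mossel et al.~\cite{MNSSZ23} develop an analogue for planted subgraphs. In a computational direction, Tsirkas, Wang and Zadik~\cite{TWZ26} relate the law of one overlap to the low-degree MMSE in a class of Gaussian additive models. Our result limits what overlap rate functions can say about the unrestricted MMSE.

\paragraph{\cite{Cha08}, \cite{CDD13} and \cite{Zad26}}
For a transitive Gaussian field, the law of one overlap determines the expected maximum up to a constant factor. This follows from the majorizing measure theorem, which Zadik~\cite{Zad26} has recently derived from the model~\eqref{eq:model}. Chatterjee~\cite{Cha08} calls a field of $M$ standard Gaussians \emph{extremal} if its expected maximum is $(1+o(1))\sqrt{2\log M}$, and gives a sufficient condition in terms of pairwise correlations. Chatterjee, Dembo and Ding~\cite{CDD13} ask for a necessary and sufficient condition. By Theorem~\ref{thm:replica}, none can be stated in terms of overlap rate functions alone.

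\paragraph{\cite{vHP79} and \cite{Tan07}}
It has long been known that the continuation from integer moments in the replica method needs justification~\cite{vHP79}. Tanaka~\cite{Tan07} exhibits positive random variables $Z$ whose moments do not determine $\E\log Z$. In our example $Z$ is the partition function of a transitive Gaussian field, and the agreement, on the exponential scale, extends to all temperatures and all couplings between replicas. We know of no earlier example with these properties.

\paragraph{Techniques}
We count tuples of codewords in a random linear code by their row distribution, as in Mosheiff et al.~\cite{MRRSW20}. The uniformity in the number of replicas uses a pinning argument in the manner of~\cite{Mon08,RT12}, and an entropy bound in the spirit of Chang's lemma~\cite{IMR14}. The passage from information to MMSE follows~\cite{NWZ20}.

\section{Main Results}
\subsection{General framework: transitive priors and their overlaps}
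Let $\mathrm P_N$ be uniform on a set of $M_N\to\infty$ unit vectors in $\RR^N$, where $N$ runs through a sequence tending to infinity. Write $\MMSE_N(\lambda)=\E\|\mathbf X-\E[\mathbf X|\mathbf Y]\|^2$ in the model~\eqref{eq:model}. This is a nonincreasing function of $\lambda$ with values in $[0,1]$. Following~\cite{NWZ20}, the \emph{all-or-nothing phenomenon} holds with critical SNR $\lambda_N$ if $\MMSE_N(\beta\lambda_N)$ tends to $1$ for each $\beta<1$ and to $0$ for each $\beta>1$. The standing assumption of that paper is
\begin{equation}\label{eq:spread}
\lim_{t\to1}\limsup_{N\to\infty}\frac1{\log M_N}\log \mathrm P_N^{\otimes2}[\langle \mathbf X^1,\mathbf X^2\rangle\ge t]\le-1\,.
\end{equation}

\begin{definition}
A prior is \emph{transitive} if it is uniform on the orbit of a unit vector under a finite group of orthogonal maps.
\end{definition}
In all our constructions the group acts by permuting coordinates.

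\begin{definition}
The sequence $\{\mathrm P_N\}$ has \emph{overlap rate function $r_m$ of order $m$} if, for independent $\mathbf X^1,\dots,\mathbf X^m\sim\mathrm P_N$, the array $(\langle\mathbf X^i,\mathbf X^j\rangle)_{i<j}$ satisfies the large deviation principle with speed $\log M_N$ and rate function $r_m$.
\end{definition}
The definition in~\cite{NWZ20} asks only for upper bounds on the upper tail when $m=2$. Ours requires matching upper and lower bounds.

It is convenient to work with conditional entropies. Let $\omega$ be uniform on a finite set $\Omega$, and let $F$ map $\Omega$ into a Euclidean space. Put
\[
H_F(\lambda)\defeq H\big(\omega\,\big|\,\sqrt\lambda F(\omega)+\mathbf Z\big)\,,
\]
and let $\MMSE_F(\lambda)$ be the least mean squared error for estimating $F(\omega)$ from the same observation. Both depend only on the Gram matrix of $F$. The I-MMSE relation~\cite{GSV05} states that
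\begin{equation}\label{eq:immse}
H_F'(\lambda)=-\tfrac12\MMSE_F(\lambda)\,.
\end{equation}
We call $F$ transitive if it is injective and the law of $F(\omega)$ is a transitive prior.

\subsection{Main results: equal rate functions, different transitions}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $\ep>0$ such that the following holds for every integer $d\ge1$. There are two sequences $\{\mathrm P^0_N\}$ and $\{\mathrm P^1_N\}$ of transitive priors that have the same support size $M_N$ and satisfy~\eqref{eq:spread}. Both are supported on tensors $x^{\otimes d}$, where $N=p^d$ and $x\in\RR^p$ is a unit vector with $o(p)$ nonzero entries. With $\lambda_N=2\log M_N$:
\begin{enumerate}[(a)]
\item For every $m\ge2$, the two sequences have overlap rate functions of order $m$, and these are equal.
\item $\{\mathrm P^0_N\}$ satisfies the all-or-nothing phenomenon with critical SNR $\lambda_N$.
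\item Under $\{\mathrm P^1_N\}$, for every $\beta\in[1-\ep,1+\ep]$,
\[
\ep\le\liminf_{N\to\infty}\MMSE_N(\beta\lambda_N)\le\limsup_{N\to\infty}\MMSE_N(\beta\lambda_N)\le\delta\,.
\]
In particular, $\{\mathrm P^1_N\}$ does not satisfy the all-or-nothing phenomenon with any critical SNR.
\end{enumerate}
\end{theorem}

The priors do not depend on $m$. Hence any condition on $(M_N,r_2,r_3,\dots)$ that implies the all-or-nothing phenomenon for transitive priors must reject $\{\mathrm P_N^0\}$, which has it. Moreover, at $\beta=1-\ep$ the two errors differ by at least $1-\delta-o(1)$, which is nearly the largest possible amount.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:main} by assembling many copies of the following building block.

\begin{theorem}\label{thm:block}
There are constants $C>1$ and $h\in(0,1)$, finite sets $\Omega_n$, and transitive maps $\xi_0,\xi_1$ from $\Omega_n$ into a common unit sphere, with the following properties as $n\to\infty$.
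\begin{enumerate}[(i)]
\item $\frac1n\log|\Omega_n|$ converges to a limit smaller than $C$.
\item For all $m\ge2$ and all real arrays $(\theta_{ij})_{i<j\le m}$, the limit
\[
\lim_{n\to\infty}\frac1n\log\E\exp\Big(n\sum_{i<j}\theta_{ij}\langle\xi_\sigma(\omega^i),\xi_\sigma(\omega^j)\rangle\Big)
\]
exists and is the same for $\sigma=0$ and $\sigma=1$. Here the $\omega^i$ are independent and uniform on $\Omega_n$.
\item $H_{\xi_0}(2Cn)=o(n)$, whereas $H_{\xi_1}(2Cn)\ge hn$.
\item $\|\xi_1(\omega)-\xi_1(\omega')\|^2\ge\frac34\|\xi_0(\omega)-\xi_0(\omega')\|^2$ for all $\omega,\omega'\in\Omega_n$.
\end{enumerate}
\end{theorem}

Here is the idea. A signal carries a codeword and a label. Under $\xi_1$, two signals receive a little extra overlap if they have the same label and their codewords agree in a constant fraction of positions. After Gaussian noise is added to the symbols, a posterior sample agrees with the true codeword in at least half of the positions on average, so the extra overlap affects estimation. In a large deviation event, however, partial agreement is wasteful. Codewords that coincide entirely have to satisfy the parity checks only once, and this makes full coincidence the cheaper way to produce overlap. The extra overlap then never repays the cost of matching the labels. The proof is in Section~\ref{sec:block}.

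\subsection{Application: the replica method and extremal fields}
Let $\mathcal X^\sigma_N$ be the support of $\mathrm P^\sigma_N$. The Gaussian field $(\langle x,\mathbf Z\rangle)_{x\in\mathcal X_N^\sigma}$ has partition function
\[
\cZ^\sigma_N(t)\defeq\sum_{x\in\mathcal X^\sigma_N}\exp\big(t\sqrt{\log M_N}\,\langle x,\mathbf Z\rangle\big)
\]
at inverse temperature $t$.

\begin{theorem}\label{thm:replica}
The priors constructed for Theorem~\ref{thm:main} have the following properties. For all $m\ge1$ and $t_1,\dots,t_m\in\RR$, the limit
\[
\lim_{N\to\infty}\frac1{\log M_N}\log\E\prod_{i=1}^m\cZ^\sigma_N(t_i)
\]
exists and is the same for $\sigma=0$ and $\sigma=1$. On the other hand,
\[
\lim_{N\to\infty}\frac{\E\max_{x\in\mathcal X_N^0}\langle x,\mathbf Z\rangle}{\sqrt{2\log M_N}}=1\,,\qquad
\limsup_{N\to\infty}\frac{\E\max_{x\in\mathcal X_N^1}\langle x,\mathbf Z\rangle}{\sqrt{2\log M_N}}\le1-\ep^2\,.
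\]
Consequently $\liminf_N(\E\log\cZ_N^0(t)-\E\log\cZ_N^1(t))/\log M_N>0$ for every $t\ge\ep^{-2}$.
\end{theorem}
Thus no rule for passing from these limiting moments to the free energy is correct for all transitive Gaussian fields. The short deduction is in Appendix~\ref{app:omitted}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Take $C,h,\Omega_n,\xi_0,\xi_1$ from Theorem~\ref{thm:block}, and set
\[
s=\min\Big\{\delta,\frac h{8C}\Big\}\le\frac18\,,\qquad\kappa=\frac sd\,,\qquad\ep=\frac{hs}{16C}\,.
\]
For $\boldsymbol\omega=(\omega_1,\dots,\omega_n)\in\Omega_n^n$ and $\sigma\in\{0,1\}$, define unit vectors
\[
y_\sigma(\boldsymbol\omega)=n^{-1/2}\big(\xi_\sigma(\omega_1),\dots,\xi_\sigma(\omega_n)\big)\,,\qquad
F_\sigma(\boldsymbol\omega)=\big(\sqrt{1-\kappa},\sqrt\kappa\,y_\sigma(\boldsymbol\omega)\big)^{\otimes d}\,.
\]
Let
\[
J=\Big\lceil|\Omega_n|^{-n}\exp\Big(\frac{Cn^2}{s(1-2s)}\Big)\Big\rceil\,,\qquad M_N=J|\Omega_n|^n\,,\qquad L=\log M_N\,.
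\]
By (i), $n^{-2}\log J$ has a positive limit, and $0\le L-\frac{Cn^2}{s(1-2s)}=o(1)$. We define $\mathrm P_N^\sigma$ to be the law of
\[
X_\sigma(j,\boldsymbol\omega)=x^{\otimes d}\,,\qquad x=e_j\otimes\big(\sqrt{1-\kappa},\sqrt\kappa\,y_\sigma(\boldsymbol\omega)\big)\,,
\]
where $(j,\boldsymbol\omega)$ is uniform on $[J]\times\Omega_n^n$. At most a fraction $1/J$ of the entries of $x$ are nonzero. We have
\begin{equation}\label{eq:gram}
\langle X_\sigma(j,\boldsymbol\omega),X_\sigma(j',\boldsymbol\omega')\rangle=\1[j=j']\big(1-\kappa+\kappa\langle y_\sigma(\boldsymbol\omega),y_\sigma(\boldsymbol\omega')\rangle\big)^d\,.
\end{equation}
Since $\kappa\le1/8$, the map $X_\sigma$ is injective. It has the same Gram matrix as $e_j\otimes F_\sigma(\boldsymbol\omega)$. Both $F_\sigma$ and $X_\sigma$ are transitive, because we can permute $[J]$ and act on each of the $n$ blocks separately.

\paragraph{The rate functions.}
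The overlap array of $m$ independent copies of $y_\sigma$ is an average of $n$ independent overlap arrays of $\xi_\sigma$. By (ii) and Lemma~\ref{lem:cramer}, it satisfies a large deviation principle at speed $n^2$ whose rate function does not depend on $\sigma$. The pattern of equalities among $m$ independent indices in $[J]$ is independent of this array. It equals a given partition $\pi$ with probability $(1+o(1))J^{|\pi|-m}$, where $|\pi|$ is the number of blocks. By~\eqref{eq:gram}, the overlap array of $X_\sigma$ is a fixed continuous function of these two objects. Since $L/n^2$ has a positive limit, (a) follows from the contraction principle~\cite{DZ98}.

\paragraph{The conditional entropies.}
For $D\in[0,2]$, the mean value theorem gives $s(1-2s)D\le1-(1-\kappa D)^d\le sD$. Hence
\begin{equation}\label{eq:bilip}
s(1-2s)\|y_\sigma(\boldsymbol\omega)-y_\sigma(\boldsymbol\omega')\|^2\le\|F_\sigma(\boldsymbol\omega)-F_\sigma(\boldsymbol\omega')\|^2\le s\|y_\sigma(\boldsymbol\omega)-y_\sigma(\boldsymbol\omega')\|^2\,.
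\end{equation}
Increasing all distances can only decrease the conditional entropy (Lemma~\ref{lem:contraction}). Also, $H_{y_\sigma}(\lambda)=nH_{\xi_\sigma}(\lambda/n)$ by independence of the blocks. So (iii) gives
\begin{equation}\label{eq:F0}
H_{F_0}(2L)\le H_{y_0}(2Cn^2)=o(L)\,.
\end{equation}
Next, $sL-Cn^2\le hn^2/3+o(1)$, and $H_{y_1}$ is $\frac12$-Lipschitz by~\eqref{eq:immse}. For large $n$ we therefore have
\begin{equation}\label{eq:F1}
H_{F_1}(2L)\ge H_{y_1}(2sL)\ge hn^2-(sL-Cn^2)\ge\tfrac12hn^2\ge4\ep L\,.
\end{equation}
Finally, by (iv) and~\eqref{eq:bilip}, squared distances under $F_1$ are at least $\frac34(1-2s)\ge\frac12$ times those under $F_0$. Thus
\begin{equation}\label{eq:F1high}
H_{F_1}(4L)\le H_{F_0}(2L)=o(L)\,.
\end{equation}

Write
\[
\mathsf H_\sigma(\beta)=\frac{H_{X_\sigma}(2\beta L)}L\,,\qquad \mathsf K_\sigma(\beta)=\frac{H_{F_\sigma}(2\beta L)}L\,,\qquad\mathsf m_\sigma(\beta)=\MMSE_{X_\sigma}(2\beta L)\,.
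\]
Then $\mathsf H_\sigma(0)=1$ and $\mathsf H_\sigma'=-\mathsf m_\sigma$. By Lemma~\ref{lem:label}, for each fixed $\beta$,
\begin{equation}\label{eq:max}
\mathsf H_\sigma(\beta)=\max\{1-\beta,\mathsf K_\sigma(\beta)\}+o(1)\,.
\end{equation}

\paragraph{The first prior.}
By~\eqref{eq:F0} and~\eqref{eq:max}, $\mathsf H_0(1)=o(1)$. Therefore $\int_0^1(1-\mathsf m_0)=o(1)$ and $\int_1^\infty\mathsf m_0=o(1)$. Since $\mathsf m_0$ is nonincreasing with values in $[0,1]$, this proves (b).

\paragraph{The second prior.}
One coordinate of $F_1$ is the constant $(1-\kappa)^{d/2}$, so $\MMSE_{F_1}\le1-(1-\kappa)^d\le s$. Thus $\mathsf K_1$ is nonincreasing and $s$-Lipschitz. By~\eqref{eq:F1}, $\mathsf K_1(\beta)\ge1-\beta$ for all $\beta\ge1-4\ep$, so $\mathsf H_1(\beta)=\mathsf K_1(\beta)+o(1)$ for these $\beta$. For $|\beta-1|\le\ep$, monotonicity of $\mathsf m_1$ gives
\[
\frac{\mathsf H_1(\beta)-\mathsf H_1(2)}{2-\beta}\le\mathsf m_1(\beta)\le\frac{\mathsf H_1(1-4\ep)-\mathsf H_1(\beta)}{\beta-(1-4\ep)}\,.
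\]
The right side is at most $s+o(1)\le\delta+o(1)$. By~\eqref{eq:F1} and~\eqref{eq:F1high}, the left side is at least $3\ep/(1+\ep)-o(1)$. This proves the bounds in (c).

Suppose that $\lambda_N'$ were a critical SNR for $\{\mathrm P^1_N\}$. If $\lambda'_N\le\lambda_N$ along a subsequence, then $\mathsf m_1(1+\ep)\to0$ along it. Otherwise $\mathsf m_1(1-\ep)\to1$. Both contradict the bounds just proved.

\paragraph{Condition~\eqref{eq:spread}.}
Fix $x\in\mathcal X_N^\sigma$. By transitivity,
\[
H_{X_\sigma}(\lambda)=\E\log\sum_{x'\in\mathcal X^\sigma_N}e^{-\lambda(1-\langle x,x'\rangle)+\sqrt\lambda\langle\mathbf Z,x'-x\rangle}\ge\log\#\{x':\langle x,x'\rangle\ge t\}-\lambda(1-t)\,,
\]
where we restricted the sum and used the inequality of arithmetic and geometric means. We have shown that $H_{X_\sigma}(4L)=o(L)$ for both $\sigma$. So the probability in~\eqref{eq:spread} is at most $M_N^{-1+4(1-t)+o(1)}$. \qed

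\section{Proof of Theorem~\ref{thm:block}: A perturbation hidden from all replicas}\label{sec:block}
Let $q$ be a prime and $a=\log q$. Consider the channel
\begin{equation}\label{eq:scalar}
y=\sqrt{2a}\,e_v+z\in\RR^q\,,
\end{equation}
where $v$ is uniform on $\FF$ and $z$ is standard Gaussian. Let $b=H(v\,|\,y)\le a$. By Lemma~\ref{lem:scalar}, $b\ge\sqrt a/2$ when $q$ is large. Set
\[
C=a+1\,,\quad\gamma=a^{-6}\,,\quad\tau=a^{-8}\,,\quad h=\tau/32\,,\quad\eta=b-1+h\,,\quad\alpha=e^{-\eta}\,.
\]
We fix $q$ once and for all, large enough that
\begin{equation}\label{eq:large}
a\ge455\qquad\text{and}\qquad\alpha\le\gamma/10\,.
\end{equation}
In particular $0<\eta<a$.

Let $k=\lfloor\eta n/a\rfloor$. Choose $k$ linear forms on $\FF^n$ independently and uniformly among those that vanish on the all-ones vector $\mathbf 1$, and let $\cC$ be their common kernel. Let $U=\lceil e^{hn}\rceil$. Lemma~\ref{lem:orbit} provides a set $\cO$ of $e^{o(n)}$ unit vectors, all coordinate permutations of one another, whose Gram matrices approximate every fixed correlation matrix. (A correlation matrix is positive semidefinite with unit diagonal.) We take
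\[
\Omega_n=\cC\times[U]\times\cO\,.
\]

For a vector over $\FF$, write $[\,\cdot\,]$ for its class modulo constant vectors. For $\omega=(c,u,w)$ and $\sigma\in\{0,1\}$, define
\begin{align*}
\Phi_\sigma(c)&=\Big(\sqrt{1-\sigma\tau}\;e_{[c]}\,,\ \sqrt{\sigma\tau}\,n^{-2}\big(e_{[c_{l_1},\dots,c_{l_4}]}\big)_{1\le l_1,\dots,l_4\le n}\Big)\,,\\
\xi_\sigma(\omega)&=C^{-1/2}\Big(\sqrt{a/n}\,(e_{c_l})_{1\le l\le n}\,,\ e_u\otimes\Phi_\sigma(c)\otimes w\Big)\,.
\end{align*}
Let $A_g(c,c')$ be the fraction of positions $l$ with $c_l-c_l'=g$. The inner products $\phi_\sigma(c,c')=\langle\Phi_\sigma(c),\Phi_\sigma(c')\rangle$ are
\begin{equation}\label{eq:phi}
\phi_0=\1\big[\max\nolimits_gA_g=1\big]\,,\qquad\phi_1=(1-\tau)\phi_0+\tau\chi\,,\qquad\text{where }\chi\defeq\sum_{g\in\FF}A_g^4\,.
\end{equation}
Therefore
\[
K_\sigma(\omega,\omega')\defeq C\langle\xi_\sigma(\omega),\xi_\sigma(\omega')\rangle=aA_0(c,c')+\1[u=u']\,\phi_\sigma(c,c')\langle w,w'\rangle\,.
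\]
This equals $C$ exactly when $\omega=\omega'$, so $\xi_\sigma$ is an injection into the unit sphere. Translations by codewords, permutations of $[U]$ and permutations of the entries of $w$ all permute the coordinates of $\xi_\sigma$. Hence $\xi_\sigma$ is transitive. Since $0\le\chi\le1$, we have $C-K_1\ge(1-\tau)(C-K_0)$, which gives (iv). The next proposition gives (iii).

\begin{proposition}\label{prop:entropy}
We have $\E_\cC H_{\xi_0}(2Cn)=o(n)$. For every realization of $\cC$, we have $H_{\xi_1}(2Cn)\ge hn$.
\end{proposition}

We turn to (ii). Fix $m\ge1$ and $\theta$, and consider
\[
\mathcal S_\sigma(\theta)=\sum_{\omega^1,\dots,\omega^m\in\Omega_n}\exp\Big(n\sum_{i<j}\theta_{ij}K_\sigma(\omega^i,\omega^j)\Big)\,.
\]
Write $\theta\cdot B=\sum_{i<j}\theta_{ij}B_{ij}$, write $\circ$ for the entrywise product, and let $\1_\pi$ be the $0/1$ matrix of a partition $\pi$ of $[m]$. For $v\in\FF^m$ put $f(v)=a\sum_{i<j}\theta_{ij}\1[v_i=v_j]$.

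A \emph{profile} is a triple $(\nu,\pi,\Gamma)$ consisting of a probability measure on $\FF^m$, a partition of $[m]$ and an $m\times m$ correlation matrix. Each term of $\mathcal S_\sigma$ has a profile: $\nu$ is the empirical law of the rows $(c^1_l,\dots,c^m_l)$, the partition $\pi$ records which labels $u^i$ are equal, and $\Gamma$ is the Gram matrix of the $w^i$. Given $\nu$, put $A_g(i,j)=\nu(v_i-v_j=g)$ and define the matrices $\phi_0,\phi_1,\chi$ by~\eqref{eq:phi}. Let $\dim\nu$ be the dimension of the affine hull of the support of $\nu$. The \emph{value} of the profile is
\[
V_\sigma(\nu,\pi,\Gamma)=H(\nu)+\E_\nu f-\eta\dim\nu+h|\pi|+\theta\cdot(\1_\pi\circ\phi_\sigma\circ\Gamma)\,.
\]

For an affine subspace $W\subseteq\FF^m$, call $(\pi,\Gamma)$ \emph{admissible for $W$} if $\Gamma_{ij}\ne0$ only when $i\sim_\pi j$ and $v_i-v_j$ is constant on $W$. Let $G(W)$ be the maximum of $h|\pi|+\theta\cdot\Gamma$ over admissible pairs, and define
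\begin{equation}\label{eq:Psi}
\Psi(\theta)\defeq\max_W\Big\{\log\sum_{v\in W}e^{f(v)}-\eta\dim W+G(W)\Big\}\,.
\end{equation}
By the Gibbs variational principle, if $\mu$ is a probability measure on $W$ and $(\pi,\Gamma)$ is admissible for $W$, then
\begin{equation}\label{eq:star}
H(\mu)+\E_\mu f-\eta\dim W+h|\pi|+\theta\cdot\Gamma\le\Psi(\theta)\,.
\end{equation}
Entrywise products of correlation matrices are correlation matrices, so~\eqref{eq:star} gives $V_0\le\Psi(\theta)$ for every profile. The heart of the proof is that the same bound survives the perturbation.

\begin{theorem}\label{thm:hidden}
For every $m$, every $\theta$ and every profile, $V_1(\nu,\pi,\Gamma)\le\Psi(\theta)$.
\end{theorem}

Given this, a first and second moment computation yields the following.

\begin{proposition}\label{prop:count}
For all $m\ge1$, all $\theta$ and both $\sigma\in\{0,1\}$, $\frac1n\log\mathcal S_\sigma(\theta)\to\Psi(\theta)$ in probability.
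\end{proposition}

Propositions~\ref{prop:entropy} and~\ref{prop:count} are proved in Appendix~\ref{app:omitted}. They imply Theorem~\ref{thm:block} as follows. By a diagonal argument, there is a deterministic sequence of codes along which $H_{\xi_0}(2Cn)=o(n)$ and the limits in Proposition~\ref{prop:count} hold for all $m$ and all rational $\theta$. For fixed $m$ the functions $\frac1n\log\mathcal S_\sigma$ are Lipschitz in $\theta$ uniformly in $n$, so the limits hold for all $\theta$. The case $m=1$ gives $\frac1n\log|\Omega_n|\to a-\eta+h<C$, which is (i). The expectation in (ii) equals $|\Omega_n|^{-m}\mathcal S_\sigma(\theta/C)$, so (ii) holds as well. It remains to prove Theorem~\ref{thm:hidden}.

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Fix a profile, let $W$ be the affine hull of the support of $\nu$, and let
\[
\Delta\defeq\Psi(\theta)-V_0(\nu,\pi,\Gamma)\ge0\,.
\]
We must show that $V_1-V_0\le\Delta$.

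Let $\rho$ be the refinement of $\pi$ in which $i\sim_\rho j$ if and only if $i\sim_\pi j$ and $v_i-v_j$ is constant on $W$. Then $\1_\pi\circ\phi_0=\1_\rho$. Let $T\subseteq[m]$ contain one representative from each block of $\rho$ that is not a block of $\pi$, and write $\bar\imath$ for the representative of $i$. For a symmetric matrix $B$ indexed by $T$, put
\[
\cL(B)\defeq\sum_{i<j:\ i\sim_\pi j,\ i\not\sim_\rho j}\theta_{ij}\Gamma_{ij}B_{\bar\imath\bar\jmath}\,.
\]
The functional $\cL$ is linear and ignores the diagonal. The entry $\chi(i,j)$ does not change when a constant is added to $v_i$ or to $v_j$. Hence, restricting $\chi$ to $T$,
\begin{equation}\label{eq:gain}
V_1-V_0=\tau\cL(\chi)\,.
\end{equation}
A block of $\pi$ that is split by $\rho$ is split into at least two parts, so $|\rho|-|\pi|\ge|T|/2$. Applying~\eqref{eq:star} to $\nu$ and the admissible pair $(\rho,\1_\rho\circ\Gamma)$ gives
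\begin{equation}\label{eq:T}
h|T|\le2\Delta\,.
\end{equation}

Let $W^*$ be the space of linear forms on $\FF^m$ modulo those that are constant on $W$. We regard each coordinate $v_i$ as an element of $W^*$.

\paragraph{Step 1: Conditioning bounds $\cL$.}
Let $\cE$ be a subspace of $W^*$. Let $B$ be positive semidefinite with diagonal entries at most $1$, and suppose that $B_{ij}=0$ whenever $v_i-v_j\notin\cE$. We claim that
\begin{equation}\label{eq:cond}
\cL(B)\le\Delta+a\dim\cE\,.
\end{equation}
We may raise the diagonal entries of $B$ to $1$. Extend $B$ by an identity matrix to the remaining blocks of $\rho$, and pull it back to an $m\times m$ correlation matrix $\widetilde B$. Then $\Gamma'=\1_\pi\circ\widetilde B\circ\Gamma$ is a correlation matrix, and
\[
\theta\cdot\Gamma'=\theta\cdot(\1_\rho\circ\Gamma)+\cL(B)\,.
\]
The forms in $\cE$ cut $W$ into $q^{\dim\cE}$ parallel affine subspaces, and $(\pi,\Gamma')$ is admissible for each of them. Apply~\eqref{eq:star} to $\nu$ conditioned on each subspace of positive probability, and average. The entropy drops by at most $a\dim\cE$ on average, and the dimension does not increase. So $V_0-a\dim\cE+\cL(B)\le\Psi(\theta)$, which is~\eqref{eq:cond}.

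\paragraph{Step 2: Pinning.}
We work in the Hilbert space $L^2(\nu;\RR^q)$. For $i\in T$ and $g\in\FF$ let $x_{i,g}$ be the function $v\mapsto e_{v_i+g}$. For fixed $i$ these $q$ functions are orthonormal, and $\langle x_{i,g},x_{j,g'}\rangle=A_{g'-g}(i,j)$. Given $S\subseteq T$, let
\[
y_{i,g}=\E_\nu[x_{i,g}\,|\,v_S]\,,\qquad r_{i,g}=x_{i,g}-y_{i,g}\,.
\]
Cyclic shifts of $\RR^q$ commute with conditional expectation. We may therefore write $\langle y_{i,g},y_{j,g'}\rangle=Y_{g'-g}(i,j)$ and $\langle r_{i,g},r_{j,g'}\rangle=R_{g'-g}(i,j)$. By orthogonality, $A_g=Y_g+R_g$. We claim that $S$ can be chosen so that
\begin{equation}\label{eq:pin}
|S|\le\gamma^{3/2}|T|\qquad\text{and}\qquad\sum_{i\in T}\sum_{g\in\FF}R_g(i,j)^2\le\gamma^{-3/2}\quad\text{for all }j\in T\,.
\end{equation}
Start from $S=\emptyset$, and as long as some $j$ violates the second inequality, add it to $S$. We have $R_g(i,j)=\langle r_{i,0},x_{j,g}\rangle$, and the orthonormal functions $x_{j,g}$ are measurable with respect to $v_{S\cup\{j\}}$. By Bessel's inequality, adding $j$ decreases $\sum_{i\in T}\|r_{i,0}\|^2$ by more than $\gamma^{-3/2}$. This sum is nonnegative and starts at no more than $|T|$, which proves~\eqref{eq:pin}.

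\paragraph{Step 3: Predictable forms span a small space.}
Call $z\in W^*$ \emph{predictable} if
\[
\E_\nu\max_{g\in\FF}\nu\big(z(v)=g\,\big|\,v_S\big)>\gamma\,.
\]
This does not depend on the representative of $z$. From now on let $\cE$ be the span of the predictable forms. We claim that
\begin{equation}\label{eq:dim}
\dim\cE\le\frac{2(\Delta+a|S|)}\gamma\,.
\end{equation}
Let $\nu^*$ be the probability measure on $W$ proportional to $e^f$, and let $D=\kl{\nu}{\nu^*}$. Then $H(\nu)+\E_\nu f=\log\sum_We^f-D$. Let $W'$ be an affine subspace of $W$ of codimension $j$. Applying~\eqref{eq:star} to $\nu^*$ conditioned on $W'$ and to the pair $(\pi,\1_\rho\circ\Gamma)$ gives $V_0+D+\log\nu^*(W')+\eta j\le\Psi(\theta)$. That is,
\begin{equation}\label{eq:flat}
\nu^*(W')\le e^{\Delta-D}\alpha^j\,.
\end{equation}
Choose a basis $z_1,\dots,z_t$ of $\cE$ consisting of predictable forms, and fix representatives. Choose functions $g_i$ with $\nu(z_i(v)=g_i(v_S))>\gamma$, and let $\mathcal N(v)$ be the number of $i$ with $z_i(v)=g_i(v_S)$. Then
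\[
2^{\mathcal N(v)}\le\sum_{v'\in\FF^S}\ \prod_{i=1}^t\big(1+\1[z_i(v)=g_i(v')]\big)\,.
\]
Expanding the product and using~\eqref{eq:flat} gives $\E_{\nu^*}2^{\mathcal N}\le q^{|S|}e^{\Delta-D}(1+\alpha)^t$. By the Gibbs variational principle again,
\[
t\gamma\log2\le\E_\nu\log2^{\mathcal N}\le D+\log\E_{\nu^*}2^{\mathcal N}\le\Delta+a|S|+\alpha t\,.
\]
By~\eqref{eq:large}, $\gamma\log2-\alpha\ge\gamma/2$, and~\eqref{eq:dim} follows.

\paragraph{Step 4: Splitting $\chi$ into three parts.}
The matrix $\chi$ is the Gram matrix of the unit vectors $q^{-1/2}\sum_gx_{i,g}^{\otimes4}$. The matrix $R$ with entries $R(i,j)=\sum_gR_g(i,j)^4$ is the Gram matrix of the vectors $q^{-1/2}\sum_gr_{i,g}^{\otimes4}$. These are the images of the former vectors under a single orthogonal projection. Hence both $R$ and $P\defeq\chi-R$ are positive semidefinite, with diagonal entries at most $1$. Let $R'$ agree with $R$ on the pairs with $v_i-v_j\in\cE$ and vanish elsewhere, and let $R''=R-R'$. Then
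\[
\chi=P+R'+R''\,,
\]
and we bound $\cL$ on each term.

If $v_i\notin\cE$, then $v_i$ is not predictable. So $\|y_{i,0}\|^2\le\gamma$ and $P(i,i)\le1-(1-\gamma)^4\le4\gamma$. Put $\zeta_i=1$ when $v_i\in\cE$. For the other $i\in T$, independently, let $\zeta_i$ equal $(2\sqrt\gamma)^{-1}$ with probability $2\sqrt\gamma$ and $0$ otherwise. The random matrix $(\zeta_i\zeta_jP(i,j))$ is positive semidefinite, has diagonal entries at most $1$, and has mean $P$ off the diagonal. Apply~\eqref{eq:cond} to it with the subspace $\cE+\operatorname{span}\{v_i:\zeta_i\ne0\}$, and take expectations. This gives
\[
\cL(P)\le\Delta+a\dim\cE+2a\sqrt\gamma\,|T|\,.
\]

The relation $v_i-v_j\in\cE$ is an equivalence relation. So $R'$ is a block-diagonal part of $R$ and is positive semidefinite. By~\eqref{eq:cond},
\[
\cL(R')\le\Delta+a\dim\cE\,.
\]

Suppose finally that $v_i-v_j\notin\cE$. This form is not predictable, so $0\le A_g(i,j)\le\gamma$ for all $g$. At least one of $v_i,v_j$ lies outside $\cE$, so also
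\[
0\le Y_g(i,j)=\E_\nu\sum_{g'\in\FF}\nu(v_i=g'\,|\,v_S)\,\nu(v_j=g'-g\,|\,v_S)\le\gamma\,.
\]
Thus $|R_g(i,j)|\le\gamma$. By~\eqref{eq:pin}, the nonnegative symmetric matrix $R''$ has row sums at most $\gamma^2\gamma^{-3/2}=\sqrt\gamma$. It has zero diagonal, so $I+R''/\sqrt\gamma$ is a correlation matrix. Applying~\eqref{eq:cond} with the subspace $\operatorname{span}\{v_i:i\in T\}$ gives
\[
\cL(R'')\le\sqrt\gamma\,(\Delta+a|T|)\,.
\]

Add the three bounds, and use~\eqref{eq:dim}, \eqref{eq:pin} and $\gamma=a^{-6}$. We obtain
\[
\cL(\chi)\le\Big(3+\frac{4a}\gamma\Big)\Delta+(4a^2+3a)\sqrt\gamma\,|T|\le7a^7\Delta+\frac7a|T|\,.
\]
By~\eqref{eq:T}, $\tau|T|\le64\Delta$. Since $\tau=a^{-8}$, equations~\eqref{eq:gain} and~\eqref{eq:large} give
\[
V_1-V_0\le\frac{7+448}a\,\Delta\le\Delta\,.\qedhere
\]
\end{proof}

\section{Conclusion}
The overlap condition of~\cite{NWZ20} cannot be refined into a characterization of the all-or-nothing phenomenon by using the large deviations of more replicas. This remains true for sparse transitive priors in tensor PCA of any order. The obstruction is a feature of the prior that matters for typical posterior samples and contributes to no exponential moment at leading order.

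Our constant $\ep$ is extremely small, and we do not know how far apart the thresholds of two transitive priors with the same rate functions can be. We also match only large deviation rates, with the number of replicas fixed as $N\to\infty$. It would be interesting to know whether a transitive example can match the exact laws of the overlaps of a growing number of replicas, and how quickly that number could grow.

\begin{thebibliography}{MRRSW20}
\bibitem[AL25]{AL25} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. \emph{Int. Math. Res. Not.}, 2025.
\bibitem[CDD13]{CDD13} S.~Chatterjee, A.~Dembo and J.~Ding. On level sets of Gaussian fields. arXiv:1310.5175, 2013.
\bibitem[Cha08]{Cha08} S.~Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.
\bibitem[CPSB21]{CPSB21} L.~Corinzia, P.~Penna, W.~Szpankowski and J.~M.~Buhmann. On maximum-likelihood estimation in the all-or-nothing regime. arXiv:2101.09994, 2021.
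\bibitem[DZ98]{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, second edition. Springer, 1998.
\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51(4):1261--1282, 2005.
\bibitem[IMR14]{IMR14} R.~Impagliazzo, C.~Moore and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28(1):173--176, 2014.
\bibitem[MNSSZ23]{MNSSZ23} E.~Mossel, J.~Niles-Weed, Y.~Sohn, N.~Sun and I.~Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830, 2023.
\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.}, 19(4):385--403, 2008.
\bibitem[MRRSW20]{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. In \emph{FOCS}, 2020.
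\bibitem[NWZ20]{NWZ20} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138, 2020.
\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[RXZ19]{RXZ19} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.
\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6(3):587--600, 1996.
\bibitem[Tan07]{Tan07} T.~Tanaka. Moment problem in replica method. \emph{Interdiscip. Inform. Sci.}, 13(1):17--23, 2007.
\bibitem[TWZ26]{TWZ26} K.~Tsirkas, L.~Wang and I.~Zadik. The monotonicity of the Franz-Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070, 2026.
\bibitem[vHP79]{vHP79} J.~L.~van Hemmen and R.~G.~Palmer. The replica method and a solvable spin glass model. \emph{J. Phys. A}, 12(4):563--580, 1979.
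\bibitem[Zad26]{Zad26} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:omitted}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
At SNR $2Cn$ the observation has two parts. The first, $\mathbf Y_1=(y_1,\dots,y_n)$, is the output of the channel~\eqref{eq:scalar} applied to each symbol of $c$. The second is $\mathbf Y_2=\sqrt{2n}\,e_u\otimes\Phi_\sigma(c)\otimes w+\mathbf Z$.

\paragraph{The case $\sigma=1$.}
Each $c_l$ is uniform on $\FF$, because $\mathbf 1\in\cC$. The channel is memoryless, so $I(c;\mathbf Y_1)\le n(a-b)$. Since $\log|\cC|\ge(n-k)a\ge n(a-\eta)$, we get
\[
H(c\,|\,\mathbf Y_1)\ge n(b-\eta)=n(1-h)\,.
\]
Let $c'$ be a conditionally independent copy of $c$ given $\mathbf Y_1$. By Jensen's inequality and Lemma~\ref{lem:scalar},
\[
\E A_0(c,c')=\frac1n\sum_l\E\big\|\E[e_{c_l}\,|\,\mathbf Y_1]\big\|^2\ge\frac1n\sum_l\E\big\|\E[e_{c_l}\,|\,y_l]\big\|^2\ge\frac12\,.
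\]
Hence $\E\phi_1(c,c')\ge\tau\,\E A_0(c,c')^4\ge\tau/16=2h$. The least mean squared error for estimating $\Phi_1(c)$ from $\mathbf Y_1$ is $1-\E\phi_1(c,c')\le1-2h$. Applying the I-MMSE relation conditionally on $(\mathbf Y_1,u,w)$ gives $I(c;\mathbf Y_2\,|\,\mathbf Y_1,u,w)\le n(1-2h)$. As $(u,w)$ is independent of $(c,\mathbf Y_1)$,
\[
H_{\xi_1}(2Cn)\ge H(c\,|\,\mathbf Y_1,\mathbf Y_2,u,w)\ge n(1-h)-n(1-2h)=hn\,.
\]

\paragraph{The case $\sigma=0$.}
Let $p(c')=\prod_lp(c'_l\,|\,y_l)$, where $p(\,\cdot\,|\,y)$ is the posterior in~\eqref{eq:scalar}. The posterior probability of $\omega'=(c',u',w')$ is proportional to $p(c')\ell(\omega')$, where
\[
\ell(\omega')=\exp\big(\sqrt{2n}\,\langle\mathbf Y_2,e_{u'}\otimes\Phi_0(c')\otimes w'\rangle-n\big)\,.
\]
The pair $([c],u)$ determines $\omega$ up to $q|\cO|=e^{o(n)}$ possibilities. Bounding the conditional entropy of this pair gives
\[
H_{\xi_0}(2Cn)\le o(n)+\E\log\Big(1+\sum_{\omega':\,([c'],u')\ne([c],u)}\frac{p(c')\ell(\omega')}{p(c)\ell(\omega)}\Big)\,.
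\]
By symmetry we may fix the true $\omega$, with $c=0$. Each $\ell(\omega')$ in the sum has mean $1$ and is independent of $(\mathbf Y_1,\ell(\omega),\cC)$. Each nonconstant $c'$ lies in $\cC$ with probability $q^{-k}$, and $\sum_{c'\in\FF^n}p(c')=1$. By Jensen's inequality,
\[
\E_\cC H_{\xi_0}(2Cn)\le o(n)+\E\log\Big(1+\frac{U|\cO|\,\Sigma}{\ell(\omega)}+\frac{U|\cO|\,q^{-k}}{\ell(\omega)\,p(0)}\Big)\,,\qquad\Sigma=\sum_{g\in\FF}\frac{p(g\mathbf 1)}{p(0)}\,.
\]
The sum $\Sigma$ consists of $q$ likelihood ratios, so $\E\Sigma=q$, and clearly $\Sigma\ge1$. By the law of large numbers, $-\frac1n\log p(0)\to b$ in $L^1$. Also $\frac1n\log\ell(\omega)\to1$ in $L^1$. So the logarithms of the last two terms, divided by $n$, converge in $L^1$ to $h-1<0$ and to $h-\eta-1+b=0$. The claim follows from $\log(1+e^x+e^y)\le\log3+x_++y_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
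View $c^1,\dots,c^m$ as the columns of an $n\times m$ matrix $\mathbf V$, and let $\operatorname{col}(\mathbf V)$ be their span modulo $\mathbf 1$. The probability that all columns lie in $\cC$ is $q^{-k\dim\operatorname{col}(\mathbf V)}$. A linear combination of the columns is constant exactly when the corresponding form is constant on the rows. So $\dim\operatorname{col}(\mathbf V)=\dim\nu$, where $\nu$ is the empirical law of the rows.

\paragraph{Upper bound.}
There are polynomially many empirical laws $\nu$, and at most $e^{nH(\nu)}$ matrices for each. There are at most $U^{|\pi|}$ label tuples with pattern $\pi$, and $e^{o(n)}$ choices of the $w^i$. Since $q^k=e^{\eta n+O(1)}$,
\[
\E_\cC\,\mathcal S_\sigma(\theta)\le\exp\big(n\sup V_\sigma+o(n)\big)\le\exp\big(n\Psi(\theta)+o(n)\big)\,,
\]
where we used Theorem~\ref{thm:hidden} for $\sigma=1$. Markov's inequality gives the upper bound.

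\paragraph{Lower bound.}
Let $W$ be a maximizer in~\eqref{eq:Psi} of least dimension $t$, and let $\nu^*\propto e^f$ on $W$. If $W'\subset W$ is an affine subspace of codimension $j\ge1$, then $G(W')\ge G(W)$ and $W'$ is not a maximizer. Hence $\nu^*(W')<\alpha^j$. There are finitely many such $W'$, so for some $\alpha_1<\alpha$ they all satisfy $\nu^*(W')\le\alpha_1^j$.

Let $\mathbf V$ have independent rows with law $\nu^*$, and put
\[
\mathcal Q=\mathbb P_{\mathbf V}\big[\dim\operatorname{col}(\mathbf V)=t\text{ and all columns of }\mathbf V\text{ lie in }\cC\big]\,.
\]
Then $\E_\cC\mathcal Q=(1-o(1))q^{-kt}$. If $\mathbf V'$ is an independent copy of $\mathbf V$, then
\[
\E_\cC\mathcal Q^2\le q^{-2kt}\sum_{j=0}^tq^{kj}\,\mathbb P\big[\dim(\operatorname{col}(\mathbf V)\cap\operatorname{col}(\mathbf V'))=j\big]\,.
\]
Fix $\mathbf V'$ and $j\ge1$. On the event in the last display, there are forms $z_1,\dots,z_j$, independent modulo those constant on $W$, such that each $\mathbf Vz_i$ is a linear combination of $\mathbf 1$ and the columns of $\mathbf V'$. The forms and the combinations can be chosen in $O(1)$ ways. Each choice confines each row of $\mathbf V$ to a prescribed affine subspace of codimension $j$ in $W$. So the event has probability $O(\alpha_1^{jn})$. Since $q^{kj}\le\alpha^{-jn}$, we get $\E_\cC\mathcal Q^2\le(1+o(1))q^{-2kt}$. By Chebyshev's inequality, $\mathcal Q\ge\frac12q^{-kt}\ge\frac12e^{-\eta tn}$ with probability tending to $1$.

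Let $(\pi,\Gamma)$ attain $G(W)$, and choose $w^1,\dots,w^m\in\cO$ with Gram matrix $\Gamma+o(1)$. Keep only the terms of $\mathcal S_\sigma(\theta)$ with these $w^i$, with label pattern $\pi$, and with all rows in $W$. If $\Gamma_{ij}\ne0$, then $u^i=u^j$ and $c^i-c^j$ is constant, so $\phi_\sigma(c^i,c^j)=1$ for both $\sigma$. Therefore
\[
\mathcal S_\sigma(\theta)\ge\Big(\sum_{v\in W}e^{f(v)}\Big)^n\mathcal Q\,\exp\big(nh|\pi|+n\,\theta\cdot\Gamma-o(n)\big)\ge\exp\big(n\Psi(\theta)-o(n)\big)
\]
with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replica}]
With $L=\log M_N$,
\[
\E\prod_i\cZ^\sigma_N(t_i)=M_N^m\,e^{L\sum_it_i^2/2}\ \E\exp\Big(L\sum_{i<j}t_it_j\langle\mathbf X^i,\mathbf X^j\rangle\Big)\,.
\]
The first claim follows from Theorem~\ref{thm:main}(a) and Varadhan's lemma~\cite{DZ98}.

We use the following consequence of Talagrand's transportation inequality~\cite{Tal96}. If $\mathrm G$ is a Gaussian law with identity covariance and $\varphi$ is $1$-Lipschitz, then every probability measure $\mathrm P$ satisfies
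\begin{equation}\label{eq:transport}
|\E_{\mathrm P}\varphi-\E_{\mathrm G}\varphi|\le\sqrt{2\kl{\mathrm P}{\mathrm G}}\,.
\end{equation}
Let $\lambda=2L$, and define $g_\sigma$ by $\E\max_{x\in\mathcal X_N^\sigma}\langle x,\mathbf Z\rangle=(1-g_\sigma)\sqrt\lambda$. The standard bound on Gaussian maxima gives $g_\sigma\ge0$. Let $\mathrm Q_\lambda$ be the law of $\mathbf Y$. By~\cite[Lemma 1]{NWZ20},
\[
D_\sigma\defeq\kl{\mathrm Q_\lambda}{\mathrm Q_0}=\frac\lambda2-I(\mathbf X;\mathbf Y)=H_{X_\sigma}(\lambda)\,.
\]
By Section~\ref{sec:main} and Lemma~\ref{lem:label}, $D_0=o(\lambda)$, and $D_1\ge H_{F_1}(\lambda)\ge2\ep\lambda$ for large $N$.

The function $\varphi(y)=\max_x\langle x,y\rangle$ has mean at least $\sqrt\lambda$ under $\mathrm Q_\lambda$. So~\eqref{eq:transport} gives $g_0\sqrt\lambda\le\sqrt{2D_0}$, and $g_0\to0$.

For $\sigma=1$, let $\mathrm P_x$ be the law of $\mathbf Z$ conditioned on the maximum being attained at $x$. By transitivity this event has probability $1/M_N$, and $\E_{\mathrm P_x}\langle x,\mathbf Z\rangle=(1-g_1)\sqrt\lambda$. Hence
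\[
\kl{\mathrm P_x}{\mathcal N(\sqrt\lambda x,I)}=L-(1-g_1)\lambda+\frac\lambda2=g_1\lambda\,.
\]
Apply~\eqref{eq:transport} to the $\sqrt\lambda$-Lipschitz function $\log\frac{\mathrm{dQ}_\lambda}{\mathrm{dQ}_0}$ and average over $x$. The measures $\mathrm P_x$ average to $\mathrm Q_0$, under which this function has nonpositive mean. We obtain $D_1\le\lambda\sqrt{2g_1}$, so $g_1\ge2\ep^2$.

The last claim follows because $\log\cZ_N^\sigma(t)-t\sqrt L\max_x\langle x,\mathbf Z\rangle$ lies in $[0,L]$ for $t>0$.
\end{proof}

\section{Additional lemmas}

\begin{lemma}\label{lem:scalar}
In the channel~\eqref{eq:scalar}, $\E\|\E[e_v\,|\,y]\|^2\ge1/2$. Moreover $H(v\,|\,y)\ge\sqrt a/2$ for all large $q$.
\end{lemma}
\begin{proof}
The two quantities are $\E\,p(v\,|\,y)$ and $-\E\log p(v\,|\,y)$. By symmetry take $v=0$. Then
\[
p(0\,|\,y)=\big(1+\Sigma\,e^{-\sqrt{2a}\,z_0}\big)^{-1}\,,\qquad\Sigma=\sum_{g\ne0}e^{\sqrt{2a}\,z_g-2a}\,.
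\]
Here $\Sigma$ is independent of $z_0$ and $\E\Sigma<1$. By convexity in $\Sigma$ and the symmetry of $z_0$, we get $\E\,p(0\,|\,y)\ge\E(1+e^{-\sqrt{2a}\,z_0})^{-1}=1/2$. Next,
\[
-\log p(0\,|\,y)\ge\sqrt{2a}\,\Big(\max_{g\ne0}z_g-\sqrt{2a}-z_0\Big)_+\,.
\]
As $q\to\infty$, $\max_{g\ne0}z_g-\sqrt{2\log q}\to0$ in probability. By Fatou's lemma, $\liminf H(v\,|\,y)/\sqrt a\ge\sqrt2\,\E(-z_0)_+=\pi^{-1/2}>1/2$.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let $\ell=\lceil\sqrt n\rceil$. There are unit vectors $w_n\in\RR^\ell$ whose sets $\cO_n$ of coordinate permutations have the following property. For every $m$ and every $m\times m$ correlation matrix $\Gamma$, some $m$ elements of $\cO_n$ have Gram matrix $\Gamma+o(1)$. Also $|\cO_n|\le\ell!=e^{o(n)}$.
\end{lemma}
\begin{proof}
Let $\mathbf G,\mathbf G'$ be independent standard Gaussian vectors in $\RR^\ell$. Their empirical distributions converge in probability to $\mathcal N(0,1)$ in the quadratic Wasserstein distance. So the distance from $\mathbf G/\|\mathbf G\|$ to the nearest permutation of $\mathbf G'/\|\mathbf G'\|$ tends to $0$ in probability, and hence in mean. We may therefore fix values $w_n$ of $\mathbf G'/\|\mathbf G'\|$ with $\E\operatorname{dist}(\mathbf G/\|\mathbf G\|,\cO_n)\to0$. Now draw an $\ell\times m$ matrix with independent $\mathcal N(0,\Gamma)$ rows. With probability tending to $1$, its normalized columns have Gram matrix $\Gamma+o(1)$ and lie within $o(1)$ of $\cO_n$.
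\end{proof}

The next lemma is known; see~\cite{AL25} for a general form. We include the short proof.

\begin{lemma}\label{lem:contraction}
If $\|F(\omega)-F(\omega')\|\le\|\widetilde F(\omega)-\widetilde F(\omega')\|$ for all $\omega,\omega'\in\Omega$, then $H_F(\lambda)\ge H_{\widetilde F}(\lambda)$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
Let $H(s,t)$ be the entropy of $\omega$ given $\sqrt sF(\omega)+\mathbf Z$ and $\sqrt t\widetilde F(\omega)+\widetilde{\mathbf Z}$, with independent noises. Let $\omega'$ be a posterior sample given both observations. By the conditional form of~\eqref{eq:immse},
\[
\partial_sH=-\tfrac14\E\|F(\omega)-F(\omega')\|^2\,,\qquad\partial_tH=-\tfrac14\E\|\widetilde F(\omega)-\widetilde F(\omega')\|^2\,.
\]
Both are continuous, so $t\mapsto H(\lambda-t,t)$ is nonincreasing on $[0,\lambda]$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $F$ be a transitive map on $\Omega$, let $X(j,\omega)=e_j\otimes F(\omega)$ on $[J]\times\Omega$, and let $M=J|\Omega|$. Then
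\[
0\le H_X(\lambda)-\max\Big\{\log M-\frac\lambda2,\,H_F(\lambda)\Big\}\le\sqrt\lambda+\log2\,.
\]
\end{lemma}
\begin{proof}
We have $H_X(\lambda)\ge\log M-\lambda/2$ by~\eqref{eq:immse}, and $H_X\ge H_F$ by conditioning on $j$. For the upper bound, transitivity allows us to fix the true pair $(j,\omega)$. Then
\[
H_X(\lambda)=\E\log\sum_{j',\omega'}\exp\big(\sqrt\lambda\,\langle\mathbf Y,X(j',\omega')\rangle-\lambda\big)\,.
\]
Let $\Sigma$ be the sum of the terms with $j'=j$, so that $\E\log\Sigma=H_F(\lambda)$. The remaining terms are independent of $\Sigma$, and each has mean $e^{-\lambda/2}$. By Jensen's inequality,
\[
H_X(\lambda)\le\E\log\big(\Sigma+Me^{-\lambda/2}\big)\le\log2+\E\max\Big\{\log\Sigma,\,\log M-\frac\lambda2\Big\}\,.
\]
Finally, $\log\Sigma$ is a $\sqrt\lambda$-Lipschitz function of the noise. By the Gaussian Poincar\'e inequality, $\E|\log\Sigma-\E\log\Sigma|\le\sqrt\lambda$.
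\end{proof}

\begin{lemma}\label{lem:cramer}
Let $\mathbf U_n$ be random vectors in a fixed cube $[-1,1]^t$. Suppose that $\psi_n(\theta)=\frac1n\log\E e^{n\langle\theta,\mathbf U_n\rangle}$ converges to $\psi(\theta)$ for every $\theta$. Then the average $\bar{\mathbf U}_n$ of $n$ independent copies of $\mathbf U_n$ satisfies the large deviation principle with speed $n^2$ and rate function $\psi^*(x)=\sup_\theta\{\langle\theta,x\rangle-\psi(\theta)\}$.
\end{lemma}
\begin{proof}
Since $n^{-2}\log\E e^{n^2\langle\theta,\bar{\mathbf U}_n\rangle}=\psi_n(\theta)$, the upper bound is that of the G\"artner--Ellis theorem~\cite{DZ98}. As $\psi$ need not be differentiable, we prove the lower bound directly.

Fix $x$ with $\psi^*(x)<\infty$, and fix $\zeta>0$. Let $\theta_n$ maximize $\langle\theta,x\rangle-\psi_n(\theta)-\frac\zeta2\|\theta\|^2$. Then $x_n\defeq\nabla\psi_n(\theta_n)=x-\zeta\theta_n$ lies in the cube, so $\theta_n$ is bounded. The $\psi_n$ are uniformly Lipschitz and hence converge locally uniformly. Comparing with $\theta=0$ gives
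\[
\frac\zeta2\|\theta_n\|^2\le\langle\theta_n,x\rangle-\psi_n(\theta_n)\le\psi^*(x)+o(1)\,.
\]
In particular $\|x_n-x\|\le\sqrt{2\zeta\psi^*(x)}+o(1)$. Tilt each copy of $\mathbf U_n$ by $e^{n\langle\theta_n,\mathbf U_n\rangle}$. The copies remain independent and bounded, and they now have mean $x_n$. By Chebyshev's inequality, $\|\bar{\mathbf U}_n-x_n\|\le n^{-1/4}$ with tilted probability $1-o(1)$. Undoing the tilt and using $\langle\theta_n,x_n\rangle\le\langle\theta_n,x\rangle$, we get
\[
\frac1{n^2}\log\mathbb P\big[\|\bar{\mathbf U}_n-x_n\|\le n^{-1/4}\big]\ge\psi_n(\theta_n)-\langle\theta_n,x_n\rangle-o(1)\ge-\psi^*(x)-o(1)\,.
\]
Any given neighborhood of $x$ contains this ball once $\zeta$ is small and $n$ is large.
\end{proof}

\end{document}
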